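\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp error constants for Birkhoff interpolation models\\ with any pattern of available derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of quadratic models in $n$ variables that interpolate a mixture of function values and partial derivatives.
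Larson, Menickelly, and Toler proved that such models are fully quadratic, with constants that always exceed $n$ and that are of order $n^3\Lambda$ for $\Lambda$-poised data.
We give constants that are smaller for every poised data set and that are within a factor $O(\log^{3/4}n)$ of the best possible for that set.
For $\Lambda$-poised data we obtain the order $n^2\Lambda$ and show that it is attained.
For separated sample points we give a closed formula that is exact up to a factor independent of $n$, and we determine the order of its minimum for every pattern of available derivatives.
The minimum depends on the number of missing first derivatives and on two invariants of the graph of missing second derivatives.
\end{abstract}

\noindent\textbf{Keywords.} Birkhoff interpolation, derivative-free optimization, fully quadratic models, Whitney extension

\noindent\textbf{MSC codes.} 41A05, 41A44, 90C56

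\section{Introduction}

We study the local models used to solve
\[
\operatorname*{minimize}_{x\in\R^n}\; f(x)
\]
when an oracle supplies values of $f$ and a prescribed subset of its first and second partial derivatives.
Suppose that $\nabla^2f$ is $L$-Lipschitz.
Second-order convergence of a trust-region method rests on models $m$ that are \emph{fully quadratic}, meaning that on a ball of radius $\Delta$,
\begin{equation}\label{eq:fq}
|m-f|\le\kappa_0L\Delta^3,\qquad \|\nabla m-\nabla f\|\le\kappa_1L\Delta^2,\qquad \|\nabla^2m-\nabla^2f\|\le\kappa_2L\Delta .
\end{equation}
The constants $\kappa_k$ determine how small the radius must be before the model can be trusted.

Larson, Menickelly, and Toler proposed Birkhoff interpolation models for this setting~\cite{LMT}.
Building on Ciarlet and Raviart~\cite{CR} and on Conn, Scheinberg, and Vicente~\cite{CSV}, their main theorem establishes \eqref{eq:fq} with constants of order $n\|\hat M^{-1}\|$, where $\hat M$ is the normalized interpolation matrix.
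They deduce constants of order $n^3\Lambda$ for $\Lambda$-poised data.
These constants exceed $n$ however many derivatives are available, and they can overestimate the error by an arbitrarily large factor.
We improve this theorem in three ways.
\begin{enumerate}
\item For every poised data set we give strictly smaller constants, which are within a factor $O(\log^{3/4}n)$ of the best constants for that set (Theorem~\ref{thm:main}).
\item For $\Lambda$-poised data we replace $n^3\Lambda$ by $n^2\Lambda$, and we show that this order is attained by the value and gradient errors (Corollary~\ref{cor:Lambda}).
\item For every pattern of available derivatives we determine, up to an absolute factor, the best accuracy achievable with separated sample points (Theorem~\ref{thm:pattern}). For example, suppose that $n_U$ variables have no derivative oracle. The optimal constant has order $n_U+\sqrt n$ if only first derivatives are available in the other variables. It has order $1+n_U$ if their second derivatives are available too.
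\end{enumerate}

For function values alone, Powell bounded the error by a weighted sum of Lagrange polynomials~\cite{Powell}; see also the survey of Roberts~\cite{Roberts}.
That argument already gives the upper bound $n^2\Lambda$ in the Lagrange case, and our closed-form upper bounds adapt it.
Chaudhry and Scheinberg sharpened the dependence on $n$ for linear models~\cite{CS}.
Chen, Hare, and Roberts analyzed underdetermined quadratic models~\cite{CHR}, and Berahas, Cao, and Scheinberg allowed noisy function values~\cite{BCS}.

The work closest in aim to ours is that of Cao, Wen, and Yuan, who obtained sharp error bounds for linear interpolation on a given set~\cite{CWY}.
For functions with Lipschitz gradients, worst-case questions become finite-dimensional, because values and gradients can be extended from a finite set without loss~\cite{Wells,LeGruyer}.
The same principle underlies performance estimation~\cite{THG}.
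For Lipschitz Hessians, Rubbens et al.\ obtained exact interpolation conditions in one variable~\cite{RBHG}.
In $n$ variables, Whitney's construction~\cite{Whitney} loses a factor exponential in $n$, which Chang reduced to a polynomial~\cite{Chang}.
Kratsios and Zimmermann recently gave a closed-form extension formula~\cite{KZ}.

We prove an extension theorem for $N$ points that loses only $O(\log^{3/4}N)$ in any dimension.
Its proof borrows the convexification used in explicit $C^{1,1}$ extension formulas~\cite{ALM} and the random partitions of Lee and Naor~\cite{LN}.
We combine local approximations by a soft maximum followed by a soft minimum, which is a smooth version of the regularization of Lasry and Lions~\cite{LL}.

Sections~\ref{sec:notation} and~\ref{sec:background} fix notation and background.
Section~\ref{sec:extension} proves the extension theorem, and Section~\ref{sec:error} derives the error bounds.
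Section~\ref{sec:pattern} treats availability patterns, and Section~\ref{sec:conclusions} lists what remains open.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\B(y,r)$ for a closed ball.
The coordinate vectors are $e_i$.
A multi-index $\alpha$ defines the partial derivative $\partial^\alpha$ of order $|\alpha|$.

The letter $u$ always denotes a unit vector, and $\partial_u^k$ is the $k$th derivative in the direction $u$.
Bounds involving $u$ hold for every $u$.
By polarization, $|\partial_u^3F|\le1$ on a convex set implies that $\nabla^2F$ is $\frac92$-Lipschitz there.
We let $\F$ be the class of functions in $C^2(\R^n)$ with $1$-Lipschitz Hessian.

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.
We fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[7,\infty)$, and we put $\beta(x)=\chi(63\|x\|^2)$.
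Then $\beta=1$ near the origin, $\beta=0$ outside $\B(0,1/3)$, and $|\partial_u^k\beta|\le C$ for $k\le3$.
Finally, $\xi$ and $\zeta$ are independent standard Gaussian vectors in $\R^n$.

\section{Background}\label{sec:background}

\subsection{Birkhoff Interpolation}

We adopt the framework of~\cite{LMT}.
The \emph{available set} $A$ consists of multi-indices of order at most two and contains $0$.
Let $q+1=(n+1)(n+2)/2$.
\emph{Data} are a set of conditions $D=\{(y^i,\alpha^i)\}_{i=0}^q$ with $\alpha^i\in A$ and $\alpha^0=0$.
The data are \emph{poised} if the equations
\[
\partial^{\alpha^i}m(y^i)=\partial^{\alpha^i}f(y^i),\qquad i=0,\dots,q,
\]
determine a unique quadratic $m=m_f$.
Let $Y$ be the set of distinct points in $D$, and let $n_k$ count the conditions of order $k$.
Put $\Delta(Y)=\max_i\|y^i-y^0\|$, or $\Delta(Y)=\Delta$ if $Y=\{y^0\}$, and write $\hat x=(x-y^0)/\Delta(Y)$.

The matrix $\hat M$ has entries $\partial^{\alpha^i}\phi_j(\hat y^i)$, where the $\phi_j$ are the monomials $1$, $x_a$, $x_a^2/2$, and $x_ax_b$ with $a<b$.
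The \emph{Birkhoff polynomials} are the quadratics $\lambda_j$ with $\partial^{\alpha^i}\lambda_j(\hat y^i)=\delta_{ij}$.
The data are \emph{$\Lambda$-poised} if $|\partial^\alpha\lambda_j|\le\Lambda$ on $\B(0,1)$ for all $j$ and all $\alpha\in A$.
The constants of~\cite[Theorem 12]{LMT} are
\begin{equation}\label{eq:old}
\begin{gathered}
\bar\kappa_0=\tfrac43+2(1+2\sqrt2)s,\qquad \bar\kappa_1=(1+\sqrt2)s,\qquad \bar\kappa_2=\sqrt2\,s,\\
\text{where}\quad s=\left(\tfrac94n_0+4n_1+4n_2\right)^{1/2}\|\hat M^{-1}\|.
\end{gathered}
\end{equation}
The first row of $\hat M$ is $(1,0,\dots,0)$, so $\|\hat M^{-1}\|\ge1$ and $s\ge\frac32\sqrt{q+1}>n+1$.

\subsection{Assumptions}

\begin{assumption}\label{assn}
The data $D$ are poised, and $Y\subset\B:=\B(y^0,\Delta)$.
The function $f$ is twice continuously differentiable on $\B$, and $\nabla^2f$ is $L$-Lipschitz there, with $L>0$.
\end{assumption}

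In~\cite{LMT}, $f$ is also bounded below and has a Lipschitz gradient.
Our upper bounds need neither property.
Our lower bounds use functions $f\in\F$, and they persist if both properties are imposed.
Indeed, for large $r$ the function $\beta(x/r)f(x)$ has compact support, agrees with $f$ on $\B$, and has a $C$-Lipschitz Hessian.

\subsection{Probabilistic Inequalities}

We use four standard facts.
\begin{enumerate}
\item[(P1)] For at most $N$ unit vectors $v_i$, we have $\E\max_i(v_i^T\xi)^2\le4\log(eN)$. This follows from Jensen's inequality and $\E e^{(v_i^T\xi)^2/4}=\sqrt2$.
\item[(P2)] Under a probability density $e^{-V}$ with $\nabla^2V\succeq\frac12I$, smooth functions $h$ satisfy $\operatorname{Var}h\le2\E\|\nabla h\|^2$~\cite{BL}.
\item[(P3)] Let $h\ge0$, $r\le p<1$, and $0\le\varrho\le\sqrt{(1-p)/(1-r)}$. Then the $L^r$ norm of $\E_\zeta h(\varrho\xi+\sqrt{1-\varrho^2}\,\zeta)$ is at least the $L^p$ norm of $h(\xi)$~\cite{Borell}. Taking $\varrho^2=1/2$, $p=1/8$, and $r=-3/4$ gives, for every Borel set $\Omega$,
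\[
\E_\xi\big[\Pr\nolimits_\zeta(\xi+\zeta\in\Omega)^{-3/4}\big]\le\Pr(\xi+\zeta\in\Omega)^{-6}.
\]
\item[(P4)] A polynomial $b$ of degree at most two in independent uniform signs satisfies $\|b\|_{L^4}\le3\|b\|_{L^2}$~\cite{Bonami}. Minkowski's inequality extends this to vector-valued $b$, and H\"older's inequality then gives $(\E\|b\|^2)^{1/2}\le9\,\E\|b\|$.
\end{enumerate}

\section{Extension of Taylor Polynomials}\label{sec:extension}

To show that an error bound is nearly attained, we must construct a function with prescribed Taylor polynomials at the sample points.

\begin{definition}
A family $P=(P_y)_{y\in E}$ of quadratics, indexed by a finite set $E\subset\R^n$, is an \emph{admissible field} if
\begin{equation}\label{eq:adm}
|\partial_u^k(P_y-P_z)(y)|\le\frac{\|y-z\|^{3-k}}{(3-k)!}\qquad(y,z\in E,\ k=0,1,2).
\end{equation}
\end{definition}

By Taylor's theorem, the second-order Taylor polynomials of a function with $1$-Lipschitz Hessian on a convex set are admissible.
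Expanding about $y$ shows that an admissible field satisfies
\begin{equation}\label{eq:adm2}
|\partial_u^k(P_y-P_z)(x)|\le(\|x-y\|+\|y-z\|)^{3-k}\qquad(x\in\R^n,\ k\le2).
\end{equation}
Throughout this section, $E$ has $N$ points and $R=\log^{1/4}(eN)\ge1$.

\subsection{Approximation at a Single Scale}

We begin with affine functions.

\begin{lemma}\label{lem:affine}
Let $\emptyset\ne E'\subset E$, and let $(\ell_y)_{y\in E'}$ be affine functions with
\[
|(\ell_y-\ell_z)(y)|\le\|y-z\|^2/32,\qquad\|\nabla\ell_y-\nabla\ell_z\|\le\|y-z\|/32 .
\]
There is an $S\in C^\infty(\R^n)$ such that, for all $x\in\R^n$ and $z\in E'$,
\begin{gather}
-\|x-z\|^2\le(S-\ell_z)(x)\le\tfrac14\|x-z\|^2-\tfrac34\dist(x,E')^2+1,\label{eq:S1}\\
|\partial_u^k(S-\ell_z)(x)|\le C(\|x-z\|+1)^{2-k}\quad(k\le2),\qquad|\partial_u^3S(x)|\le CR^2.\label{eq:S2}
\end{gather}
\end{lemma}

\begin{proof}
Write $\varphi_y(x):=\ell_y(x)-\|x-y\|^2=p_y^Tx+c_y-\|x\|^2$, where $p_y=\nabla\ell_y+2y$.
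Put $\lambda=1/288$ and $\sigma=\sqrt\lambda/R^2$.
For a probability vector $\theta$ on $E'$, let $p_\theta=\sum_y\theta_yp_y$.
Define
\[
V(x)=\max_\theta\sum_y\theta_y\left(p_y^Tx+c_y+\lambda\|p_y-p_\theta\|^2\right),\qquad S(x)=\E V(x+\sigma\xi)-\|x\|^2 .
\]
We have $\sum_y\theta_y\|p_y-p_\theta\|^2=\sum_y\theta_y\|p_y\|^2-\|p_\theta\|^2$.
Hence $V$ is the conjugate of the sum of $\lambda\|p\|^2$ and a polyhedral convex function, and $\nabla V$ is $144$-Lipschitz.
It follows that $|\partial_u^2S|\le C$ and
\[
|\partial_u^3S(x)|=\sigma^{-1}\big|\E[(u^T\xi)\,\partial_u^2V(x+\sigma\xi)]\big|\le CR^2 .
\]

Concentrating $\theta$ at $z$ gives $S\ge\varphi_z$, which is the lower bound in \eqref{eq:S1}.
For the upper bound, replace $p_\theta$ by $p_z$, which can only increase the sum, and use $\E p_z^T\xi=0$:
\begin{align*}
S(x)&\le\E\max_y\left\{\varphi_y(x)+\lambda\|p_y-p_z\|^2+\sigma(p_y-p_z)^T\xi\right\}\\
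&\le\max_y\left\{\varphi_y(x)+2\lambda\|p_y-p_z\|^2\right\}+\frac{\sigma^2}{4\lambda}\,4R^4 .
\end{align*}
The second line uses Young's inequality and (P1), and its last term equals $1$.
Let $t=\|x-y\|^2+\|x-z\|^2$.
The hypotheses give $(\ell_y-\ell_z)(x)\le t/8$ and $2\lambda\|p_y-p_z\|^2\le18\lambda\|y-z\|^2\le t/8$.
This proves \eqref{eq:S1}, and with it the case $k=0$ of \eqref{eq:S2}.
The case $k=1$ follows from the cases $k=0$ and $k=2$ by a Taylor expansion with step $\|x-z\|+1$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:scale}
For every admissible field $P$ on $E$ there is an $F_1\in C^3(\R^n)$ such that
\[
|(F_1-P_z)(x)|\le CR\quad\text{and}\quad|\partial_u^3F_1(x)|\le CR^3\qquad\text{whenever }z\in E\text{ and }\|x-z\|\le5 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Local approximations.}
Fix $a\in E$ and let $E_a=E\cap\B(a,60R)$.
For $y\in E_a$, let $\ell_y$ be the first-order Taylor polynomial of $P_y-P_a$ at $y$.
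For $y,z\in E_a$ we have $\|y-z\|\le120R$ and $\|\nabla^2(P_z-P_a)\|\le60R$, so \eqref{eq:adm} gives
\[
|(\ell_y-\ell_z)(y)|\le50R\|y-z\|^2,\qquad\|\nabla\ell_y-\nabla\ell_z\|\le120R\|y-z\| .
\]
Apply Lemma~\ref{lem:affine} to the functions $\ell_y/(3840R)$, and set $G_a=P_a+3840R\,S$.
For $z\in E_a$ and all $x$,
\begin{equation}\label{eq:Ga}
|\partial_u^k(G_a-P_z)(x)|\le CR(\|x-z\|+1)^{2-k}\quad(k\le2),\qquad|\partial_u^3G_a(x)|\le CR^3 .
\end{equation}

From now on let $z\in E$ and $\|x-z\|\le5$.
If $z\notin E_a$, we use \eqref{eq:Ga} with $a$ in place of $z$, together with \eqref{eq:adm2}.
This gives $|\partial_u^k(G_a-P_z)(x)|\le C_1\|a-z\|^3$ for $k\le2$, with an absolute constant $C_1$.
Define the penalty
\[
\pi_a(v)=2C_1R^{-1}(\|v-a\|-23R)_+^4 .
\]
It is of class $C^3$, and $|\partial_u^k\pi_a|\le C(1+\pi_a)$ for $k\le3$.
If $z\notin E_a$, then $\|x-a\|-23R\ge\|a-z\|/2$, so $\pi_a(x)\ge2C_1\|a-z\|^3$.
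Therefore, for every $a\in E$ and $k\le2$,
\[
|\partial_u^k(G_a-P_z)(x)|\le CR+\pi_a(x)/2 .
\]
Put $h_a=G_a-\pi_a-P_z$.
The last bound gives $\pi_a(x)\le CR+2|h_a(x)|$.
Consequently, at the point $x$,
\begin{equation}\label{eq:h}
\begin{gathered}
h_a\le CR,\qquad h_a\ge-CR\ \text{ if }\|x-a\|\le23R,\\
|\partial_uh_a|+|\partial_u^2h_a|\le C(R+|h_a|),\qquad|\partial_u^3h_a|\le C(R^3+|h_a|).
\end{gathered}
\end{equation}

\textbf{Step 2: The function $F_1$ and its values.}
For $v\in\R^n$, let $a(v)$ be the point of $E$ nearest to $v+(\xi+\zeta)/R$, with ties broken by a fixed order.
Define
\[
F_1(v)=-2\log\E_\xi\Big[\Big(\E_\zeta\exp\big[(G_{a(v)}-\pi_{a(v)})(v)\big]\Big)^{-1/2}\Big].
\]
Because $E$ is finite, the inner expectation is a convex combination of finitely many positive $C^3$ functions, with weights whose derivatives are bounded.
Hence $F_1\in C^3$, and we may differentiate under the expectations.

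Write $\mathbf a=a(x)$ and $Z_t(\xi)=\E_\zeta\exp h_{\mathbf a}(x+tu)$.
Shifting $\xi$ by $Rtu$ gives
\begin{equation}\label{eq:shift}
(F_1-P_z)(x+tu)=R^2t^2-2\log\E_\xi\big[e^{Rt\,u^T\xi}Z_t^{-1/2}\big].
\end{equation}
Since $\mathbf a$ is at least as close to $x+(\xi+\zeta)/R$ as $z$ is,
\[
\|\mathbf a-z\|^2\le2\big(x-z+(\xi+\zeta)/R\big)^T(\mathbf a-z).
\]
Thus $\|\mathbf a-z\|\le10+2M/R$, where $M$ is the largest of the numbers $|(\xi+\zeta)^T(y-z)|/\|y-z\|$ with $y\in E\setminus\{z\}$, or zero if $E=\{z\}$.
By (P1), $\E M^2\le8R^4$.
With probability at least $1/2$ we therefore have $M\le4R^2$, and hence $\|\mathbf a-x\|\le23R$.

By \eqref{eq:h}, $e^{-CR}\Pr_\zeta(\|\mathbf a-x\|\le23R)\le Z_0\le e^{CR}$.
Now (P3) and Jensen's inequality give
\begin{equation}\label{eq:Z}
\E Z_0^{-3/4}\le e^{CR},\qquad e^{-CR}\le\E Z_0^{-1/2}\le e^{CR}.
\end{equation}
Setting $t=0$ in \eqref{eq:shift} proves the first claim.

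\textbf{Step 3: Two moment bounds.}
Let $\tE$ denote expectation under the law of $(\xi,\zeta)$ whose density, relative to the Gaussian law, is proportional to $Z_0^{-3/2}e^{h_{\mathbf a}(x)}$.
By Jensen's inequality, $\E_\zeta e^{3h_{\mathbf a}(x)/4}\le Z_0^{3/4}$.
Hence \eqref{eq:Z} gives
\[
\tE e^{-h_{\mathbf a}(x)/4}\le\E Z_0^{-3/4}\big/\E Z_0^{-1/2}\le e^{CR}.
\]
Markov's inequality and the upper bound in \eqref{eq:h} then yield $\tE|h_{\mathbf a}(x)|^3\le CR^3$.

Under the new law, $\xi$ has Lebesgue density proportional to $e^{-V}$, where $V=\frac12\|\xi\|^2+\frac12\log Z_0$.
The function $Z_0$ is the convolution of a positive function with the standard Gaussian density.
Therefore $e^{\|\xi\|^2/2}Z_0(\xi)$ is a Laplace transform of a positive measure and is log-convex.
It follows that $\nabla^2V\succeq\frac12I$.
Put $\eta=u^T\xi-\tE u^T\xi$.
Applying (P2) to $\eta$ and then to $\eta^2$ gives $\tE\eta^2\le2$ and $\tE\eta^4\le20$.

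\textbf{Step 4: The third derivative.}
For a function $X$ of $t$, set
\[
\T[X]=|X'(0)|^3+|X''(0)|^{3/2}+|X'''(0)| .
\]
Let $X$ be random, and let $\psi=\log\E e^X$.
Write $\langle\cdot\rangle$ for expectation with weight proportional to $e^{X(0)}$, and put $\bar X=X'-\langle X'\rangle$.
At $t=0$,
\[
\psi'=\langle X'\rangle,\qquad\psi''=\langle X''+\bar X^2\rangle,\qquad\psi'''=\langle X'''+3X''\bar X+\bar X^3\rangle .
\]
The inequalities of Jensen and Young give $\T[\psi]\le C\langle\T[X]\rangle$.

By \eqref{eq:shift}, $F_1(x+tu)$ differs from $-2\log\E_\xi\exp(Rt\eta-\frac12\log Z_t)$ by a quadratic in $t$.
We apply the preceding inequality first to this expression and then, for each $\xi$, to $\log Z_t$.
The two weights multiply to the density that defines $\tE$.
Using \eqref{eq:h} and Step 3, we obtain
\[
|\partial_u^3F_1(x)|\le C\,\tE\big[R^3|\eta|^3+\T[h_{\mathbf a}(x+tu)]\big]\le C\,\tE\big[R^3|\eta|^3+R^3+|h_{\mathbf a}(x)|^3\big]\le CR^3.\qedhere
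\]
\end{proof}

\subsection{Combining the Scales}

\begin{theorem}\label{thm:ext}
Let $P$ be an admissible field on a set $E$ of $N$ points.
There is an $F\in C^2(\R^n)$ whose second-order Taylor polynomial at each $y\in E$ is $P_y$ and whose Hessian has Lipschitz constant at most $C\log^{3/4}(eN)$.
\end{theorem}

\begin{proof}
Put $\omega=R^{2/3}$.
If $z\in E$ and $\|x-z\|\le4$, then Lemma~\ref{lem:scale} and Taylor expansions from $x$ to $x\pm u/\omega$ give $|\partial_u^k(F_1-P_z)(x)|\le CR\omega^k$ for $k\le3$.

Next apply Lemma~\ref{lem:affine} on $E$ with all $\ell_y=0$.
Taking $z$ nearest to $x$ in \eqref{eq:S1} gives
\[
\tfrac12\dist(x,E)^2-1\le-S(x)\le\dist(x,E)^2 .
\]
Hence $\chi_1=\chi(-S)$ equals $1$ where $\dist(x,E)\le1$ and vanishes where $\dist(x,E)\ge4$.
By \eqref{eq:S2}, $|\partial_u^k\chi_1|\le C\omega^k$ for $k\le3$.

Admissibility is preserved when $E$ is replaced by $E/r$ and $P_y$ by $r^{-3}P_y(r\,\cdot)$.
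For each $r>0$ we therefore obtain functions $F_r$ and $\chi_r$ such that, for $k\le3$,
\[
|\partial_u^k(F_r-P_z)(x)|\le CR\omega^kr^{3-k}\quad\text{if }\|x-z\|\le4r,\qquad|\partial_u^k\chi_r|\le C\omega^kr^{-k}.
\]
Moreover, $\chi_r=1$ where $\dist(x,E)\le r$, and $\chi_r=0$ where $\dist(x,E)\ge4r$.

Set $F(y)=P_y(y)$ on $E$, and off $E$ set
\[
F=\sum_{j\in\mathbb Z}(\chi_{2^j}-\chi_{2^{j-1}})F_{2^j}.
\]
The weights sum to one, and the $j$th weight is supported where $2^{j-1}\le\dist(x,E)\le2^{j+2}$.
Thus at most four terms contribute at any point.
For $x\notin E$ with nearest point $z\in E$, the product rule gives
\[
|\partial_u^k(F-P_z)(x)|\le CR\omega^k\|x-z\|^{3-k}\qquad(k\le3).
\]
The cases $k\le2$ show that $F\in C^2(\R^n)$ and that it has the required Taylor polynomials.
The case $k=3$ gives $|\partial_u^3F|\le CR^3$ off the finite set $E$.
Integration along segments finishes the proof.
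\end{proof}

\section{Error Analysis}\label{sec:error}

For $x\in\B$ and $k\le2$, the exact worst-case error and the best constant in \eqref{eq:fq} for the data $D$ are
\[
\mathcal E_k(x,u)=\sup_{f\in\F}|\partial_u^k(m_f-f)(x)|,\qquad\kappa_k^\star=\Delta^{k-3}\sup_{x\in\B,\,u}\mathcal E_k(x,u).
\]
Call an admissible field on a set containing $Y$ \emph{null} if $\partial^\alpha P_y(y)=0$ for all $(y,\alpha)\in D$.
Define
\[
\gamma_k(x,u)=\sup\{\partial_u^kP_x(x):P\text{ is a null field on }Y\cup\{x\}\},\qquad\Gamma_k=\Delta^{k-3}\sup_{x\in\B,\,u}\gamma_k(x,u).
\]
The constraints \eqref{eq:adm} bound absolute values, Euclidean norms, and spectral norms of linear expressions in the coefficients of $P$.
Hence $\gamma_k(x,u)$ is the value of a semidefinite program of size polynomial in $n$.

The following result strengthens~\cite[Theorem 12]{LMT}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assn} hold, let $x\in\B$, and let $k\in\{0,1,2\}$.
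\begin{enumerate}
\item[(i)] We have $|\partial_u^k(m-f)(x)|\le L\gamma_k(x,u)$. Hence \eqref{eq:fq} holds on $\B$ with $\kappa_k=\Gamma_k$.
\item[(ii)] The constants \eqref{eq:old} satisfy $\Gamma_k<\bar\kappa_k$.
\item[(iii)] We have $\gamma_k(x,u)\le C\log^{3/4}(n+1)\,\mathcal E_k(x,u)$. Hence
\[
\kappa_k^\star\le\Gamma_k\le C\log^{3/4}(n+1)\,\kappa_k^\star .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The Taylor polynomials of $\pm(f-m)/L$ form null fields, which proves (i).

For (ii), let $P$ be a null field.
Put $p=P_{y^0}$, and write $p(y^0+v)=g^Tv+\frac12v^THv$.
Suppose that $\|g\|\le\bar g\Delta^2$ and $\|H\|\le\bar H\Delta$ for all null fields.
Comparing $P_x$ with $p$ by \eqref{eq:adm} then gives
\begin{equation}\label{eq:reduce}
\Gamma_0\le\tfrac16+\bar g+\tfrac12\bar H,\qquad\Gamma_1\le\tfrac12+\bar g+\bar H,\qquad\Gamma_2\le1+\bar H .
\end{equation}
Let $\delta=\Delta(Y)\le\Delta$.
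Because $P$ is null, the numbers $r_i=\delta^{|\alpha^i|}\partial^{\alpha^i}p(y^i)$ satisfy
\begin{equation}\label{eq:resid}
|r_i|=\delta^{|\alpha^i|}|\partial^{\alpha^i}(p-P_{y^i})(y^i)|\le\delta^3/(3-|\alpha^i|)! .
\end{equation}
The vector $\hat M^{-1}r$ lists $0$, $\delta g$, and the upper triangle of $\delta^2H$.
Its norm is at most
\[
\|\hat M^{-1}\|\,(n_0/36+n_1/4+n_2)^{1/2}\delta^3\le s\delta^3/2 .
\]
We may therefore take $\bar g=s/2$ and $\bar H=s/\sqrt2$ in \eqref{eq:reduce}.
Since $s>2$, this proves (ii).

For (iii), extend a null field on $Y\cup\{x\}$ to a function $F$ by Theorem~\ref{thm:ext}, with $N\le q+2$.
All data of $F$ vanish, so $m_F=0$, whereas $\partial_u^kF(x)=\partial_u^kP_x(x)$.
Dividing $F$ by $C\log^{3/4}(n+1)$ places it in $\F$.
\end{proof}

The gain in (ii) can be arbitrarily large, even for $n=1$.
With $\Delta=1$ and function values at $0$, $1-\epsilon$, and $1$, we have $\|\hat M^{-1}\|\ge c/\epsilon$.
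The classical remainder formula gives $\kappa_0^\star\le2/3$, so $\Gamma_0$ stays bounded by (iii).

We next obtain the sharp form of~\cite[Corollary 13]{LMT}.

\begin{corollary}\label{cor:Lambda}
Let Assumption~\ref{assn} hold, let $D$ be $\Lambda$-poised, and put $\nu=n_0/6+n_1/2+n_2\le q+1$. Then
\[
\Gamma_0\le\tfrac16+2\nu\Lambda,\qquad\Gamma_1\le\tfrac12+3\nu\Lambda,\qquad\Gamma_2\le1+2\nu\Lambda .
\]
Conversely, let $n\ge12$ and $\Lambda\ge4$, and let all derivatives of order at most two be available.
Then some $\Lambda$-poised data with $\Delta=\Delta(Y)$ have $\kappa_1^\star\ge\kappa_0^\star\ge cn^2\Lambda$.
\end{corollary}

\begin{proof}
In the notation of the preceding proof, $p(x)=\sum_ir_i\lambda_i(\hat x)$.
By \eqref{eq:resid}, $|p(y^0\pm\delta u)|\le\nu\Lambda\delta^3$.
Subtracting and adding these two values shows that we may take $\bar g=\nu\Lambda$ and $\bar H=2\nu\Lambda$ in \eqref{eq:reduce}.

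For the converse, put $k=4\lfloor n/12\rfloor$ and $\tau=\Lambda/4$.
Choose disjoint coordinate sets $I,J,J'$ of size $k$, and let $v,v'$ be the indicator vectors of $J,J'$ scaled to unit length.
Choose $\sigma,\sigma'\in\{\pm1\}^I$ so that $\mathbf1$, $\sigma$, $\sigma'$, and $w=(\sigma_i\sigma_i')_i$ are mutually orthogonal.
Let $T$ be the symmetric operator on $\R^I$ with eigenvalue $\sqrt k$ on $\mathbf1$, eigenvalue $1/(\tau\sqrt k)$ on $w$, and eigenvalue $1$ on their orthogonal complement.
Then $1\le\|Te_i\|^2\le2$, and
\begin{equation}\label{eq:Tinv}
\|T^{-1}t\|\le\|t\|+\tau|w^Tt|\le2\tau\|t\|_1 .
\end{equation}
Define the points
\[
x^i=\tfrac12(Te_i+\sigma_iv+\sigma_i'v')\quad(i\in I),\qquad z^{ab}=(e_a+e_b)/\sqrt2\quad(a\in J,\ b\in J').
\]
Let $D$ consist of the values at $y^0=0$ and at the points $x^i$, the first derivatives $\partial_j$ at $0$ for $j\notin I$, the derivatives $\partial_a\partial_b$ at $z^{ab}$, and all other second derivatives at $0$.
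There are $q+1$ conditions, and $\Delta(Y)=1$.

For $t\in\R^I$, the linear function $\ell_t(x)=2t^TT^{-1}x_I$ equals $t_i$ at $x^i$, and all its other data vanish.
For a monomial $\phi$, let $t(\phi)=(\phi(x^i))_i$.
The data are thus poised, with Birkhoff polynomials $\ell_{e_i}$ and $\phi-\ell_{t(\phi)}$, where $\phi$ runs over the monomials other than $x_i$, $i\in I$.

By \eqref{eq:Tinv}, $\|\nabla\ell_{e_i}\|\le4\tau$.
For the remaining polynomials there are three cases.
\begin{itemize}
\item If $\phi=1$, then $t(\phi)=\mathbf1$ and $\|\nabla\ell_{t(\phi)}\|=2$.
\item If $\phi$ is linear, then $t(\phi)$ is $0$, $\sigma/(2\sqrt k)$, or $\sigma'/(2\sqrt k)$, and $\|\nabla\ell_{t(\phi)}\|\le1$.
\item If $\phi$ is quadratic, then $\|t(\phi)\|_1\le1/2$ by the Cauchy--Schwarz inequality, because $\sum_i(x^i_j)^2\le1/2$ for each $j$. Hence $\|\nabla\ell_{t(\phi)}\|\le2\tau$.
\end{itemize}
The monomials and their partial derivatives are bounded by one on the unit ball, so $D$ is $4\tau$-poised.

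Finally, let $f(x)=c\sum_{a,b}\beta(x-z^{ab})(x-z^{ab})_a(x-z^{ab})_b$.
The summands have disjoint supports, so $f\in\F$ for small $c$.
The supports avoid $0$, the points $x^i$, and the unit vector $x^\star=w/\sqrt k$.
The only nonzero data are therefore $\partial_a\partial_bf(z^{ab})=c$.
Since $t(x_ax_b)=w/(4k)$, each of the corresponding $k^2$ Birkhoff polynomials equals $-\tau/2$ at $x^\star$.
Thus $|(m-f)(x^\star)|=ck^2\Lambda/8$.
The inequality $\kappa_1^\star\ge\kappa_0^\star$ holds because the error vanishes at $y^0$.
\end{proof}

Some logarithmic factor is needed in Theorem~\ref{thm:main}(iii).
We show this by Lindeberg's replacement argument.

\begin{proposition}\label{prop:gap}
If $d\ge1$ and $n\ge d+2^d+3^d$, then some poised data and some $u$ satisfy $\gamma_1(y^0,u)\ge\frac16\sqrt d\,\mathcal E_1(y^0,u)>0$.
\end{proposition}

\begin{proof}
Let $\mu$ be the law on $\R^d$ with independent coordinates $\pm d^{-1/2}$, each sign having probability $1/2$.
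Let $\mu'$ have independent coordinates equal to $\pm2d^{-1/2}$ with probability $1/8$ each, and to $0$ otherwise.
The coordinate laws have the same first two moments, and the supports of $\mu$ and $\mu'$ are at distance one.
List the $M=2^d+3^d$ support points as $z^i$, and put $w_i=(\mu-\mu')(\{z^i\})$.
Replacing one coordinate at a time and using Taylor's theorem gives
\[
\Big|\sum_iw_if(z^i)\Big|\le d\cdot\tfrac16(1+2)d^{-3/2}=\frac1{2\sqrt d}\qquad(f\in\F).
\]
Put $\epsilon=1/(10\sqrt d)$.
Prescribe values at $y^0=0$ and at $y^i=z^i+\epsilon e_{d+i}$.
At $0$, also prescribe all first and second derivatives except the first derivatives $\partial_{d+1},\dots,\partial_{d+M}$.
These data are poised.
Take $\Delta=3$ and $u=\sum_iw_ie_{d+i}/\|w\|$.

To bound the error, we may assume that the Taylor polynomial of $f$ at $0$ vanishes.
Then $m_f(x)=\sum_if(y^i)x_{d+i}/\epsilon$ and $|f(y^i)-f(z^i)|\le5\epsilon/2$.
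Since $\|w\|_1=2$, we obtain $\epsilon\|w\|\,\mathcal E_1(0,u)\le1/\sqrt d$.

Now let $c_i=1/6$ if $w_i>0$, and $c_i=0$ otherwise.
The polynomials $P_0=\sum_ic_ix_{d+i}/\epsilon$ and $P_{y^i}=P_0-c_i$ form a null field.
Hence $\epsilon\|w\|\,\gamma_1(0,u)\ge1/6$.
Positivity of $\mathcal E_1(0,u)$ follows from Theorem~\ref{thm:main}(iii).
\end{proof}

\section{Dependence on the Available Set}\label{sec:pattern}

We now ask how much accuracy a given available set can provide.
Shrinking any poised data toward the center recovers the accuracy of the Taylor polynomial, so the question is meaningful only when the points are kept apart.
After translating and scaling, we take $y^0=0$ and $\Delta=1$.
For $0<\theta\le1$, we call $D$ \emph{$\theta$-separated} if distinct points of $Y$ are at distance at least $\theta$.
Any number of conditions may share a point.

\subsection{A Closed Formula for Separated Points}

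Grouping the conditions by their points, write
\begin{equation}\label{eq:group}
m_f(x)=\sum_{y\in Y}\left[a_y(x)f(y)+b_y(x)^T\nabla f(y)+\operatorname{tr}\big(C_y(x)\nabla^2f(y)\big)\right].
\end{equation}
Here $C_y$ is symmetric, all entries are quadratics in $x$, and entries that correspond to no condition in $D$ are zero.
Define
\[
\Sigma(D)=\max_{\|x\|\le1}\sum_{y\in Y\setminus\{0\}}\big(|a_y(x)|+\|b_y(x)\|+\|C_y(x)\|_*\big).
\]

\begin{proposition}\label{prop:Sigma}
Poised data in the unit ball satisfy $\Gamma_k\le1+3\Sigma(D)$ for $k\le2$.
If they are $\theta$-separated, then $\kappa_0^\star\ge c\theta^3(1+\Sigma(D))$.
\end{proposition}

\begin{proof}
Let $P$ be a null field, and apply \eqref{eq:group} to $p=P_0$.
In the term for $y$ we may replace $p$ by $p-P_y$.
Then \eqref{eq:adm} gives $|p|\le\Sigma$ on the unit ball.
We may therefore take $\bar g=\Sigma$ and $\bar H=2\Sigma$ in \eqref{eq:reduce}.

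For the lower bound, let $x^\star$ attain $\Sigma$.
For each $y\ne0$, choose a quadratic $Q_y$ whose value, gradient, and Hessian at $y$ have norm at most one and attain the three dual norms in $\Sigma$ at $x^\star$.
Put
\[
f(x)=c\theta^3\sum_{y\ne0}\beta\big((x-y)/\theta\big)Q_y(x).
\]
The supports are disjoint and avoid $0$.
For small $c$ we have $f\in\F$ and $|f|\le1/24$, while $m_f(x^\star)=c\theta^3\Sigma$.
Hence $\kappa_0^\star\ge c\theta^3\Sigma-1/24$.
Also $\kappa_0^\star\ge1/24$, since every quadratic differs from $x_1^3/6$ by at least $1/24$ somewhere on the unit ball.
The two bounds together prove the claim.
\end{proof}

\subsection{Optimal Data for Every Available Set}

Let $K$ be the set of indices $i$ for which $\partial_i$ is available.
Let $U$ be its complement, and put $n_U=|U|$.
Let $G$ be the graph on $\{1,\dots,n\}$ that joins $i\ne j$ when $\partial_i\partial_j$ is \emph{not} available.
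Write $\rho$ for the largest adjacency eigenvalue of the subgraph induced on $U$, with $\rho=0$ if $U$ is empty.
Write $d$ for the degeneracy of $G$, that is, the largest minimum degree of a subgraph.
Define
\[
\Phi(A)=1+\sqrt{n_U}+\rho+\sqrt d .
\]

\begin{theorem}\label{thm:pattern}
Let $A$ be any available set.
\begin{enumerate}
\item[(i)] There are explicit poised, $\frac12$-separated data in the unit ball with $\Gamma_k\le2\Phi(A)$ for $k\le2$.
\item[(ii)] All poised, $\theta$-separated data in the unit ball satisfy $\kappa_1^\star\ge\kappa_0^\star\ge c\theta^3\Phi(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (i).}
By repeatedly deleting a vertex of minimum degree, order the vertices so that each has at most $d$ earlier neighbors.
Prescribe every available derivative at $0$, including the value, and add the following conditions.
\begin{itemize}
\item For $i\in U$, take the value at $e_i$. If $\partial_i^2$ is unavailable, also take the value at $-e_i$.
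\item For $i\in K$ with $\partial_i^2$ unavailable, take $\partial_i$ at $e_i$.
\item For an edge $\{i,j\}\subset U$, take the value at $(e_i+e_j)/2$.
\item For an edge $\{i,j\}$ with $i\in K$, where $j$ is in $U$ or is an earlier vertex of $K$, take $\partial_i$ at $e_j$.
\end{itemize}
There is one condition for each monomial, and the points are $\frac12$-separated.
In the order listed, the conditions successively determine all coefficients of a quadratic, so the data are poised.

Let $P$ be a null field, and write $p(x)=P_0(x)=g^Tx+\frac12x^THx$.
The available entries of $g$ and $H$ vanish.
By \eqref{eq:adm}, $|p|\le1/6$ at every point where a value is prescribed.
Likewise, at each point, the prescribed first derivatives of $p$ form a vector of norm at most $1/2$.

The first two groups of conditions give $|g_i|\le1/6$ and $|H_{ii}|\le1/2$ for all $i$.
In particular, $\|g\|\le\sqrt{n_U}/6$.
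The third group then gives $|H_{ij}|\le4(\frac16+\frac16+\frac18)<2$ on edges within $U$.
These entries form a matrix of norm at most $2\rho$.

The remaining entries form $B+B^T$, where $B_{ij}=H_{ij}=\partial_ip(e_j)$ for each condition in the fourth group and $B_{ij}=0$ otherwise.
Each column of $B$ has norm at most $1/2$, and each row has at most $n_U+d$ nonzero entries.
By the Cauchy--Schwarz inequality,
\[
\|Bu\|^2\le(n_U+d)\sum_{i,j}B_{ij}^2u_j^2\le(n_U+d)/4 .
\]
Thus $\|H\|\le\frac12+2\rho+\sqrt{n_U+d}$, and \eqref{eq:reduce} proves (i).

\textbf{Part (ii).}
By Proposition~\ref{prop:Sigma}, it suffices to bound each of $\sqrt{n_U}$, $\rho$, and $\sqrt d$ by $18\Sigma$.
For a unit vector $w$ and independent uniform signs $\epsilon_i$, let $x=(\epsilon_iw_i)_i$.
By (P4),
\begin{equation}\label{eq:hyper}
\sum_{y\ne0}\left[\big(\E a_y(x)^2\big)^{1/2}+\big(\E\|b_y(x)\|^2\big)^{1/2}\right]\le9\Sigma .
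\end{equation}
Formula \eqref{eq:group} reproduces quadratics, and $b_{y,i}=0$ for $i\in U$.
Hence, for $i\in U$ and for edges $\{i,j\}$ respectively,
\begin{equation}\label{eq:repro}
x_i=\sum_{y\ne0}a_yy_i,\qquad x_ix_j=\sum_{y\ne0}(a_yy_iy_j+b_{y,i}y_j+b_{y,j}y_i).
\end{equation}
If $U\ne\emptyset$, take $w_i=n_U^{-1/2}$ on $U$ and $w_i=0$ elsewhere.
Multiply the first identity by $\epsilon_i$, sum over $U$, and take expectations.
Since $\E(\sum_{i\in U}\epsilon_iy_i)^2\le1$, the Cauchy--Schwarz inequality and \eqref{eq:hyper} give $\sqrt{n_U}\le9\Sigma$.

Next let $W$ be a symmetric matrix supported on the edges of $G$, with $|W_{ij}|\le1$ and $\sum_{i\in K}W_{ij}^2\le1$ for every $j$.
Multiplying the second identity in \eqref{eq:repro} by $W_{ij}\epsilon_i\epsilon_j$ and summing gives, for any unit vector $w$,
\[
w^TWw=\sum_{y\ne0}\E\Big[a_y\sum_{i,j}W_{ij}\epsilon_i\epsilon_jy_iy_j+2\sum_{i\in K}b_{y,i}\,\epsilon_i\sum_jW_{ij}\epsilon_jy_j\Big].
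\]
The scalar multiplying $a_y$ has mean square $2\sum_{i,j}W_{ij}^2y_i^2y_j^2\le2$.
The vector paired with $2b_y$ has mean square norm $\sum_jy_j^2\sum_{i\in K}W_{ij}^2\le1$.
Hence $w^TWw\le18\Sigma$ by \eqref{eq:hyper}.

Taking $W$ to be the adjacency matrix of the subgraph induced on $U$ gives $\rho\le18\Sigma$.
If $d\ge1$, take a subgraph of minimum degree $d$, with degrees $d_i$.
Put $W_{ij}=\max(d_i,d_j)^{-1/2}$ on its edges and $w_i=(d_i/\sum_jd_j)^{1/2}$ on its vertices, with zeros elsewhere.
Every column of $W$ has norm at most one.
Summing over ordered adjacent pairs of the subgraph, we find
\[
18\Sigma\ge w^TWw=\frac{\sum_{(i,j)}\sqrt{\min(d_i,d_j)}}{\sum_jd_j}\ge\sqrt d.\qedhere
\]
\end{proof}

In the CUTEst experiments of~\cite{LMT}, exactly the first and second derivatives involving only variables in $K$ are available.
Then $\rho=\max(n_U-1,0)$ and $d\le n_U$.
The optimal constant thus has order $1+n_U$, independently of $n$, whereas the constants \eqref{eq:old} exceed $n$.
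If no second derivatives are available, then $d=n-1$ and the order is $n_U+\sqrt n$.

The proof of part (ii) uses only the representation \eqref{eq:group} and its exactness on quadratics.
It therefore also applies to quadratic regression models of full rank with any finite number of conditions, including the Hermite models of Fuhrl\"ander and Sch\"ops~\cite{FS}.

\section{Conclusions}\label{sec:conclusions}

We have determined the fully quadratic constants of every Birkhoff interpolation model up to a factor $O(\log^{3/4}n)$.
We have also found the exact order of the largest value and gradient errors over $\Lambda$-poised data, and of the smallest such errors over separated data for each available set.

Two questions remain.
The best exponent of the logarithm in the pointwise bound of Theorem~\ref{thm:main}(iii) lies between $1/2$ and $3/4$, and we have not determined it.
In addition, each $\gamma_k(x,u)$ is the value of a semidefinite program, but $\Gamma_k$ and $\Sigma$ require a nonconvex maximization for which we give no efficient algorithm.

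\end{document}
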